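# Online Learning with Few Random Bits in the Feedback Graphs for Optimal PUE Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary user emulation (PUE) attacker in a cognitive radio network cannot see the reward on the channel it attacks. Suppose it cannot watch all the other channels at once either. Deterministic feedback graphs then force regret of order $T^{2/3}$ over $T$ slots, while independent random graphs allow $\sqrt T$. We ask how much randomness the graphs must contain. The graph sequence is drawn from a public list of $N$ sequences, and the attacks may be randomized freely. For every fixed number $K\ge4$ of channels, we prove that the minimax regret is $\tilde\Theta(\sqrt T+(T/N)^{2/3})$. Thus $(\frac14+o(1))\log_2T$ random bits for the whole horizon are necessary and sufficient for $\tilde O(\sqrt T)$ regret. With three channels the coefficient is $\frac12$. More generally, for every family of admissible feedback graphs the coefficient is $0$, $\frac14$, $\frac12$, $1$ or $\infty$, and a simple combinatorial test determines which.

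## I. Introduction

A PUE attacker imitates a licensed transmitter so that secondary users avoid a free channel. A successful attack leaves the channel silent, and so does a wasted one. The attacker must therefore learn by listening to channels that it does not attack.

Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer [1] describe this situation with feedback graphs. An edge $i\to j$ means that attacking channel $i$ reveals the reward of channel $j$. Their algorithm PROLA draws a new random graph in each slot. Its regret is $O(\sqrt T)$, although any one of these graphs, kept fixed, would force $\Omega(T^{2/3})$ when $K\ge3$. They identify the randomness of the graphs as the source of the improvement.

We ask how much of that randomness is needed. Suppose the receiver follows one of $N$ preprogrammed observation schedules, selected by a secret key of $\log_2N$ bits. The known results concern the two extremes: $N=1$, and $N$ exponential in $T$. To isolate the role of the graphs, we allow unlimited coin tosses for choosing the attacked channel.

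The standard derandomization argument gives regret $\sqrt T+T/\sqrt N$, which suggests that about $T$ schedules are needed. We show that about $T^{1/4}$ suffice. A reward sequence can bias the observations of many keys at once. To do so, however, it must follow a pattern related to the public schedules, and the attacker can earn more from this pattern than the bias costs.

Our contributions, for fixed $K$, are as follows.

- For $K\ge4$ and any observation capability $1\le m\le K-2$, we determine the whole trade-off: the minimax regret is $\tilde\Theta(\sqrt T+(T/N)^{2/3})$.
- We give a list of schedules and a strategy such that, on every reward sequence, all but $\mathrm{polylog}(T)$ of the keys have regret $\tilde O(\sqrt T)$.
- We classify all families of feedback graphs by the key length they require. There are exactly five classes.

These results lead to two further findings.

- Three channels require twice as many random bits as four or more.
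- Receivers that behave identically under fresh randomness can differ greatly with a short key. Three natural implementations of PROLA's observation rule need $\frac14\log_2T$, $\frac12\log_2T$ and $\log_2T$ bits.

Section II reviews earlier work, and Section III defines the model. Section IV presents the strategies and their bounds. Section V applies them to the PUE attacker, and Section VI concludes. The lower bounds are proved in the Appendix.

## II. Related Work

### A. Feedback Graphs

Mannor and Shamir [3] introduced feedback graphs. Alon et al. [2, Theorem 1] proved that a fixed graph on a fixed number of vertices has minimax regret $\tilde\Theta(\sqrt T)$ if it is strongly observable, $\tilde\Theta(T^{2/3})$ if it is observable but not strongly, and $\Theta(T)$ otherwise. Seldin et al. [4] studied uniformly random observations. Esposito et al. [5] obtained nearly optimal bounds when edges appear independently in each slot. We know of no earlier bound in terms of the amount of randomness in the graph sequence.

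### B. Limited Randomness

Newman [7] reduces randomness by sampling a few random tapes and taking a union bound over inputs. See [8] for this method in online computation and [12] for limited randomness in repeated games. The randomness needed to estimate an average is studied in [9], [10], [11].

Our Theorem 1 is Newman's argument, and Theorem 2 identifies families for which it gives the optimal key length. *Theorems 3 and 4 show that a polynomially shorter list suffices for every other family that admits $\sqrt T$ regret.*

### C. Techniques

Algorithm 1 combines expert advice under partial feedback [13], the Prod update [14], and the variance cancellation for loopless vertices in [1], [2]. Our duel graphs are a pairwise form of local observability [6]. The comparison with a locally optimal policy is in the spirit of weak regularity arguments [15], [16].

We also use inverse-gap exploration [17], label-efficient prediction [18], and the idea of switching to a fallback after a failed test [19]. Hiding a small gap behind a process shared by two arms appears in [20].

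## III. System Model and Problem Formulation

### A. Primary and Secondary Users

There are $K\ge2$ channels and $T$ slots. As in [1], the users enter only through arbitrary rewards $x_t(j)\in\{0,1\}$, fixed in advance. Write
$$X_t(j)=\sum_{u\le t}x_u(j),\qquad X_t^*=\max_jX_t(j),\qquad \Delta_t(j)=X_t^*-X_t(j).$$

Throughout, $K$ is fixed and $T$ is sufficiently large in terms of $K$. The constants $c,C>0$ and all implied constants depend only on $K$. Tildes hide powers of $\Lambda=\ln T$.

### B. Attacker

Under a directed graph $G$ on $[K]$, attacking $i$ reveals the rewards in the out-neighborhood $G(i)$. We call $G$

- *observable* if every vertex has an incoming edge;
- a *duel graph* for a pair $\{i,j\}$ of distinct channels if $\{i,j\}\subseteq G(i)\cup G(j)$;
- *strongly observable* if every vertex has a self-loop or incoming edges from all other vertices. Equivalently, $G$ is a duel graph for every pair.

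The receiver can implement a nonempty family $\mathcal G$ of graphs. The *union* of $\mathcal G$ is the graph containing all edges of its members. For the attacker of [1] with observation capability $m$, the family $\mathcal G_{K,m}$ consists of all loopless graphs with every out-degree equal to $m$.

A *codebook* is a list of at most $N$ schedules $(G_1^s,\dots,G_T^s)\in\mathcal G^T$. A key $s$ is drawn uniformly and told to the attacker. In slot $t$, the attacker chooses $I_t$ using the key, its past observations and private coins. It then observes $x_t$ on $G_t^s(I_t)$. The rewards may depend on the codebook and the strategy, but not on the key or the coins.

### C. Problem Formulation

Let $P_u$ be the law of $I_u$ given the key and the past, and put
$$\mathrm{Reg}_t=X_t^*-\sum_{u\le t}\langle P_u,x_u\rangle=\sum_{u\le t}\langle P_u,\Delta_u-\Delta_{u-1}\rangle.\tag{1}$$
The minimax regret and the *key exponent* are
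$$R_{\mathcal G}(T,N)=\inf_{\text{codebook, strategy}}\ \max_x\mathbf E[\mathrm{Reg}_T],\qquad \beta(\mathcal G)=\inf\{b\ge0:R_{\mathcal G}(T,T^b)\le T^{1/2+o(1)}\}.$$
Two channels with independent fair-coin rewards give the standard bound
$$R_{\mathcal G}(T,N)\ge c\sqrt T.\tag{2}$$

## IV. Online Learning-Based Attacking Strategies

### A. Attacking Strategy 1: EOLA Learning Algorithm

The first strategy uses one random edge per slot. We state it with experts because it also serves as a subroutine later.

---
**Algorithm 1: EOLA, Edge Observation Learning Algorithm**

**Parameters:** A strongly observable graph $D$ on a set $S$ of $k\ge2$ channels, a rate $\eta\in(0,1]$, and countably many experts. Expert $\pi$ recommends a fixed channel $\pi_t\in S$ in slot $t$. In every slot, every channel of $S$ is recommended by some expert. Let $\chi_i=1$ if $i$ has a self-loop in $D$, and $\chi_i=0$ otherwise.

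**Initialization:** Positive weights $w(\pi)$ with sum one.

**In each slot $t$ in which the algorithm is called:**

1. Set $\nu(i)=\sum_{\pi:\pi_t=i}w(\pi)$ and attack $I_t\sim\nu$.
2. Take an independent uniform pair $(o,l)\in S^2$. Set $y(i)=0$ for $i\ne l$, and
$$y(l)=\begin{cases}k^2(1-x_t(l))\,\mathbb 1[I_t=o=l]/\nu(l),&\chi_l=1,\\ k^2x_t(l)\,\mathbb 1[I_t=o\ne l]/(1-\nu(l)),&\chi_l=0.\end{cases}$$
3. Set $Y_i=(1+\eta y(i))^{1-2\chi_i}$ and $F(i)=\exp(\eta\chi_i)Y_i$. Multiply each $w(\pi)$ by $F(\pi_t)$ and normalize.
---

Step 2 needs $x_t(l)$ only when $I_t=o$ and $o\to l$ is an edge of $D$.

**Lemma 1.** *Suppose EOLA is called in slot $t$ with probability $a_t$ given the past. Let $w_t,\nu_t$ be its values at the start of slot $t$, and let $\varrho_t(\pi)=\sum_{u\le t}a_u(x_u(\pi_u)-\langle\nu_u,x_u\rangle)$. For a suitable $C$,*
$$M_t(\pi)=\frac{w_1(\pi)}{w_{t+1}(\pi)}\exp\big(\eta\varrho_t(\pi)-C\eta^2t\big)$$
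*is a supermartingale with $M_0(\pi)=1$.*

*Proof.* Condition on the past and on a call in slot $t$, and let $j=\pi_t$. If $\chi_i=1$, then $y(i)$ has mean $1-x_t(i)$ and second moment at most $k^2/\nu(i)$. If $\chi_i=0$, it has mean $x_t(i)$ and second moment at most $k^2/(1-\nu(i))$. Since $(1+v)^{-1}\le1-v+v^2$ for $v\ge0$,
$$\mathbf EY_i\le1+\eta(x_t(i)-\chi_i)+\frac{\eta^2k^2}{\nu(i)},\qquad \mathbf EY_j^{-1}\le1-\eta(x_t(j)-\chi_j)+\frac{\eta^2k^2}{1-\nu(j)}.$$
At most one coordinate of $y$ is nonzero, so $Y_i/Y_j=Y_i+Y_j^{-1}-1$ for $i\ne j$. Hence
$$\mathbf E\frac{F(i)}{F(j)}\le1+\eta(x_t(i)-x_t(j))+C\eta^2\Big(\frac1{\nu(i)}+\frac1{1-\nu(j)}\Big).$$
Now $w_t(\pi)/w_{t+1}(\pi)=\nu(j)+\sum_{i\ne j}\nu(i)F(i)/F(j)$, whose mean is at most $1-\eta(x_t(j)-\langle\nu,x_t\rangle)+C\eta^2$. Without a call, the ratio is one. Average the two cases and use $1+v\le\exp(v)$. ∎

**Theorem 1.** *If the union of $\mathcal G$ is strongly observable, then $R_{\mathcal G}(T,N)=O(\sqrt T+T/\sqrt N)$.*

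*Proof of Theorem 1.* Run EOLA in every slot, with $D$ the union and with the $K$ constant experts weighted uniformly. A tape $\omega=(o_t,l_t)_{t\le T}$ defines a schedule: in slot $t$, use a member of $\mathcal G$ containing $o_t\to l_t$ if there is one, and any member otherwise.

Let $g(\omega,x,j)$ be the expected regret against channel $j$, given the tape. For a uniform tape, Lemma 1 and Jensen's inequality give $\mathbf E\exp(\eta g)\le K\exp(C\eta^2T)$. For $N$ independent tapes, therefore,
$$\mathbf E\sum_{x,j}\exp\Big(\eta\sum_{s=1}^Ng(\omega_s,x,j)\Big)\le K2^{KT}\big(K\exp(C\eta^2T)\big)^N.$$
So some choice of tapes has average regret at most $C(1/\eta+\eta T+T/(\eta N))$ for all $x$ and $j$. Take $\eta=\max\{T^{-1/2},N^{-1/2}\}$. ∎

Without duel graphs, this strategy already has the optimal key length.

**Theorem 2.** *Fix a pair of channels. If a fraction $\phi\ge0$ of the graphs $G_t^s$ in a codebook are duel graphs for this pair, then every strategy has worst-case expected regret at least*
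$$c\min\{T^{2/3},\ T/\sqrt N,\ \sqrt{T/\phi}\}.$$

*Proof of Theorem 2.* See Appendix A. ∎

### B. Attacking Strategy 2: DOLA Learning Algorithm

Assume now that $\mathcal G$ contains a duel graph $G_e$ for every pair $e$. For $l\in e$, fix $o_e(l)\in e$ such that $o_e(l)\to l$ is an edge of $G_e$.

**Theorem 3.** *For every $N\le T$, there is a codebook of $N$ schedules made of the graphs $G_e$ with the following property. For every reward sequence and all but $O(\Lambda^{13})$ keys, Algorithm 2 satisfies*
$$\max_{t\le T}\mathrm{Reg}_t\le C\Lambda^{10}\sqrt T$$
*with probability $1-O(1/T)$ over its private coins.*

Algorithm 2 has two parts. A slowly updated exponential weighting follows the best channel. Its regret is a vanishing fraction of the advantage that simple time-varying policies have over that channel, plus $\tilde O(\sqrt T)$. Meanwhile, copies of EOLA collect a constant fraction of the same advantage.

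We use the parameters
$$\gamma=\Lambda^{-1},\quad\rho=\Lambda^{-3},\quad\epsilon=\Lambda^{-5},\quad r=\lceil2\Lambda^{11}\rceil,\quad\lambda=\Lambda^7\sqrt T,\quad\theta=1\Big/\binom K2.$$

**The codebook.** Give each key and slot a pair $e_t^s$ as its label, and let $G_t^s=G_{e_t^s}$. Put $\xi_t^{s,e}=\mathbb 1[e_t^s=e]-\theta$. A *test* is a function
$$f(t)=\frac1r\sum_{l=1}^r\sigma_l\,\mathbb 1[t\le t_l]\,\xi_t^{s_l,e_l},$$
where the keys $s_l$ are distinct, and the signs $\sigma_l$, times $t_l$ and pairs $e_l$ are arbitrary. We fix labels such that
$$\text{every test satisfies }|f(t)|\le\epsilon\text{ outside at most }2r\text{ slots}.\tag{3}$$

To see that such labels exist, draw them independently and uniformly. A test has at most $(2TNK^2)^r\le T^{3r}$ choices of parameters. For each choice, the events $|f(t)|>\epsilon$ are independent over $t$. By Hoeffding's inequality, each has probability at most $2\exp(-2r\epsilon^2)\le T^{-3}$. Thus (3) fails with probability at most $T^{3r}T^{2r}T^{-6r}<1$.

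**Basic sets and policies.** A *basic set* has the form $J\cap\{f>y\}$ or $J\cap\{f\le y\}$. Here $J$ is a possibly empty interval of slots, $y$ is real, and $f$ is a test or zero. The class $\mathcal A$ of basic sets contains all intervals, and $\ln|\mathcal A|=O(\Lambda^{12})$.

A *policy* $\pi$ starts from a constant channel sequence and applies a finite list of rules in order. A rule $(A,j,i)\in\mathcal A\times[K]^2$ replaces $j$ by $i$ on the slots of $A$. We write $\pi_t$ for the resulting channel in slot $t$, and $|\pi|$ for the number of rules.

---
**Algorithm 2: DOLA, Duel Observation Learning Algorithm**

**Initialization:** Set $d=0\in\mathbb R^K$, $h=\lambda$, and $Z(j,i)=0$ for all $i,j$.

For each ordered pair $i\ne j$, create a copy $\mathcal B_{ij}$ of EOLA on the subgraph of $G_{\{i,j\}}$ induced by $\{i,j\}$. It uses private coins and $\eta=\Lambda^6/\sqrt T$. Its experts are the pairs $(\pi,\tau)$ with $\pi$ a policy and $0\le\tau\le T$. Such an expert recommends $j$ when $t\le\tau$ and $\pi_t=j$, and recommends $i$ otherwise. Its initial weight is $(2K(T+1))^{-1}(2K^2|\mathcal A|)^{-|\pi|}$.

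**For each** $t=1,\dots,T$, with $e=e_t^s$:

1. Set $p(i)\propto\exp(-d(i)/h)$, $q(i)=\gamma h/(h+d(i))$ and $Q=\sum_iq(i)$.
2. Make one of the following moves.
   - *Duel*, with probability $\frac12$. Draw $i\sim p$. If $e=\{i,j\}$ for some $j$, call $\mathcal B_{ij}$. Otherwise attack $i$.
   - *Probe $i$*, with probability $q(i)$ for each $i$. Attack $i$.
   - *Plain move*, with probability $\frac12-Q$. Attack $i\sim p$ and ignore the feedback.
3. For $l\in e$, set $\hat x(l)=x_t(l)\,\mathbb 1[o_e(l)\text{ was probed}]/q(o_e(l))$. For both orderings $(j,i)$ of $e$, add $(\hat x(j)-\hat x(i))/\theta$ to $Z(j,i)$.
4. Set $b(i)=\max_jZ(j,i)$ and $\hat\Delta_t(i)=\min\{T,\ b(i)-\min_jb(j)\}$.
5. If $|\hat\Delta_t(i)-d(i)|\ge\gamma(h+d(i))$ for some $i$, start a new *phase*: set $d\leftarrow\hat\Delta_t$ and $h\leftarrow(1+\rho)h$.
---

We write $p_t,q_t,Q_t$ for the values used in slot $t$, and set $\hat\Delta_0=0$.

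Fix a reward sequence. For $z\in\mathbb R^T$, put $z(A)=\sum_{u\in A}z_u$ and
$$\|z\|_t=\max\{|z(A)|:A\in\mathcal A,\ A\subseteq[1,t]\}.$$
This seminorm is nondecreasing in $t$. The complement in $[1,t]$ of a basic subset is a disjoint union of three basic sets. Therefore, for $v\ge0$,
$$z(A)\ge-v\ \text{ for all basic }A\subseteq[1,t]\quad\Longrightarrow\quad\|z\|_t\le z([1,t])+3v.\tag{4}$$

We measure the advantage of policies over the best channel by
$$W_t=\max_\pi\Big[\sum_{u\le t}x_u(\pi_u)-\lambda|\pi|\Big]-X_t^*\ge0,\qquad V_t=\max_{u\le t}W_u,\qquad U_t=V_t+\Lambda^4\lambda.$$
For $0=t_0\le\dots\le t_n=t$, the policy that uses the best channel on each interval $(t_k,t_{k+1}]$ needs at most $n$ rules. Hence
$$\sum_{k<n}\max_i\big(\Delta_{t_k}(i)-\Delta_{t_{k+1}}(i)\big)\le V_t+n\lambda,\tag{5}$$
and every term on the left is nonnegative.

Let $j^*$ be a best channel at time $t$. Policies with one rule show that $z=x(j^*)-x(i)$ satisfies the hypothesis of (4) with $v=V_t+\lambda$. The triangle inequality then gives
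$$\|x(j)-x(i)\|_t\le\Delta_t(i)+\Delta_t(j)+6U_t.\tag{6}$$

Say that key $s$ *samples* $z$ if, for every $t$ and every pair $e$,
$$\Big|\sum_{u\le t}\xi_u^{s,e}z_u\Big|\le4\epsilon(\|z\|_t+\lambda).\tag{7}$$

**Lemma 2.** *Every $z\in[-1,1]^T$ is sampled by all but $O(\Lambda^{12})$ keys.*

*Proof.* Fix $\tau$ and a test $f$ with all $t_l\le\tau$. The truncation of $f$ to $[-\epsilon,\epsilon]$ equals $\int_0^\epsilon(\mathbb 1[f>y]-\mathbb 1[f\le-y])\,dy$. By (3) and $|f|\le1$,
$$\langle f,z\rangle\le2\epsilon\|z\|_\tau+2r\le2\epsilon(\|z\|_\tau+\lambda).$$
Consequently, fewer than $r$ keys have a pair $e$ and a time $t\le\tau$ for which the left side of (7) exceeds $2\epsilon(\|z\|_\tau+\lambda)$. Otherwise $r$ of them, with suitable signs, would form a test violating this bound.

Group the times $t$ by the value of $\lfloor\log_2(\|z\|_t+\lambda)\rfloor$. There are $O(\Lambda)$ groups. Apply the preceding conclusion with $\tau$ the last time in each group. ∎

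**Lemma 3.** *Suppose $s$ samples $x(j)-x(i)$ for all $i,j$. With probability at least $1-1/T$, for all $t$ and $i$,*
$$|\hat\Delta_t(i)-\Delta_t(i)|\le C\epsilon(\hat\Delta_t(i)+U_t).\tag{8}$$

*Proof.* Fix $e=\{i,j\}$. After slot $t$,
$$Z(j,i)=\Delta_t(i)-\Delta_t(j)+\theta^{-1}\sum_{u\le t}\xi_u^{s,e}(x_u(j)-x_u(i))+\zeta_t,$$
where $\zeta$ is a martingale. Let $m_t$ be the largest value of $\lambda+d(i)+d(j)$ used in slots $1,\dots,t$. It is predictable and nondecreasing, and $|\zeta_t-\zeta_{t-1}|\le Cm_t/(\gamma\lambda)$.

For each of the $O(\Lambda)$ relevant integers $l$, apply Azuma's maximal inequality to the martingale stopped just before $m_t$ exceeds $2^l\lambda$. With probability at least $1-1/T$, for all pairs and times,
$$|\zeta_t|\le\frac{Cm_t\sqrt{T\Lambda}}{\gamma\lambda}\le\epsilon m_t.$$

On this event, we prove by induction on $t$ that $\hat\Delta_t(i)\le2(\Delta_t(i)+U_t)$ for all $i$. Suppose this holds before time $t$. By (5), $\Delta_u(i)\le\Delta_t(i)+U_t$ for $u\le t$. So $m_t\le9(\Delta_t(i)+\Delta_t(j)+U_t)$. Together with (6) and (7), this gives
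$$|Z(j,i)-(\Delta_t(i)-\Delta_t(j))|\le C\epsilon(\Delta_t(i)+\Delta_t(j)+U_t),$$
which also holds trivially for $j=i$.

Since $C\epsilon\le1$, every $j$ has $Z(j,i)\le\Delta_t(i)+C\epsilon(\Delta_t(i)+U_t)$. A best channel $j$ gives the matching lower bound on $b(i)$. In particular, $0\le\min_jb(j)\le C\epsilon U_t$. Truncation at $T$ does not increase the error, so
$$|\hat\Delta_t(i)-\Delta_t(i)|\le C\epsilon(\Delta_t(i)+U_t),$$
with $C$ independent of $t$. For large $T$, this completes the induction. It also gives $\Delta_t(i)\le2\hat\Delta_t(i)+U_t$, and (8) follows. ∎

Given a time $t\ge1$, split $[1,t]$ into its phases $(t_k,t_{k+1}]$, $0\le k<n$, with the last one cut at $t_n=t$. Put $d_k=\hat\Delta_{t_k}$ and $h_k=(1+\rho)^k\lambda$. Phase $k$ uses $d_k$ and $h_k$, and we denote its vectors by $p^k$ and $q^k$. Let $H=\sum_{k<n}h_k$.

Since $\min_id_k(i)=0$, we have $p^k(i)\le\exp(-d_k(i)/h_k)$. Hence
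$$\sum_ip^k(i)(h_k+d_k(i))\le Kh_k,\qquad\sum_iq^k(i)(h_k+d_k(i))=K\gamma h_k.\tag{9}$$

**Lemma 4.** *On the event of Lemma 3, for every $t$ we have $n=O(\Lambda^4)$, $\gamma H=O(U_t)$, and*
$$\Big|\sum_{u\le t}\langle p_u,\Delta_u-\Delta_{u-1}\rangle\Big|+\Big|\sum_{u\le t}\langle q_u-Q_up_u,\Delta_u-\Delta_{u-1}\rangle\Big|\le C\gamma U_t.$$

*Proof.* Write $U=U_t$. Step 5 can fire only while $\gamma h\le T$. Thus $n=O(\Lambda/\rho)=O(\Lambda^4)$, and $n\epsilon=O(\gamma)$.

In one slot, each coordinate of $\hat\Delta$ changes by at most $C(1+T/\lambda)/\gamma\le\gamma\lambda$. By the rule in Step 5,
$$|d_{k+1}(i)-d_k(i)|\le2\gamma(h_k+d_k(i)).\tag{10}$$
Let $\delta_k=\Delta_{t_{k+1}}-\Delta_{t_k}$. By (8) and (10),
$$|\delta_k(i)-(d_{k+1}(i)-d_k(i))|\le C\epsilon(h_k+d_k(i)+U).\tag{11}$$

*The bound on $H$.* Call phase $k\le n-2$ *falling* if $d_k(i)-d_{k+1}(i)\ge\frac\gamma{4K}(h_k+d_k(i))$ for some $i$. For this $i$, (11) gives $-\delta_k(i)\ge\gamma h_k/(8K)-C\epsilon U$. Let $H_f$ be the sum of $h_k$ over falling phases. Then (5) gives $\gamma H_f=O(U)$.

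Put $\Psi_k=h_k\sum_i\ln(1+d_k(i)/h_k)$. Because $h\ln(1+d/h)$ is nondecreasing in $h$,
$$\Psi_{k+1}-\Psi_k\ge h_k\sum_i\ln\frac{h_k+d_{k+1}(i)}{h_k+d_k(i)}.$$
In a falling phase, this is at least $-3K\gamma h_k$ by (10). Any other phase $k\le n-2$ was ended by a coordinate moving up. Its increment is therefore at least
$$h_k\big[\ln(1+\gamma)+K\ln(1-\tfrac{\gamma}{4K})\big]\ge\gamma h_k/2.$$
Also $\Psi_0=0$, $\Psi_{n-1}\le K\Lambda h_{n-1}$ and $h_{n-1}\le\lambda+\rho H$. Summing gives $H\le CH_f+C\Lambda^2(\lambda+\rho H)$. Since $\Lambda^2\rho\to0$, we obtain $\gamma H=O(U)$, and then $h_{n-1}=O(\gamma U)$.

*The first sum.* Let $\Phi(h,d)=-h\ln\sum_i\exp(-d(i)/h)$. Its gradient in $d$ is the exponential weighting $p$, and its Hessian is $-(\operatorname{diag}p-pp^\top)/h$. Take $h=h_k$. On the segment from $d_k$ to $d_{k+1}$, (10) gives $p(i)\le C\exp(-d_k(i)/(2h_k))$. Taylor's formula and (10) now yield
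$$\langle p^k,d_{k+1}-d_k\rangle=\Phi(h_k,d_{k+1})-\Phi(h_k,d_k)+O(\gamma^2h_k).$$
We have $|\partial_h\Phi|\le\ln K$, and $|\Phi(h,d)|\le h\ln K$ when $\min_id(i)=0$. So the differences of $\Phi$ sum to $O(h_{n-1})$. By (9) and (11),
$$\Big|\sum_k\langle p^k,\delta_k\rangle\Big|\le C(h_{n-1}+\gamma^2H+\epsilon H+n\epsilon U)=O(\gamma U).$$

*The second sum.* By (10) and (11), $|\delta_k(i)|\le3\gamma(h_k+d_k(i))+C\epsilon U$. By (9) and $Q\le K\gamma$, phase $k$ contributes $O(\gamma^2h_k+\epsilon U)$. The total is $O(\gamma U)$. ∎

*Proof of Theorem 3.* **Good keys.** The *checkpoints* are time $0$ and, for each integer $l\ge0$, the first time $\tau$ with $W_\tau\ge2^l$, if there is one. There are $O(\Lambda)$ checkpoints. For every $t$, some checkpoint $\tau\le t$ has $W_\tau\ge(V_t-1)/2$.

For each checkpoint $\tau$, fix a policy $\pi$ attaining $W_\tau$, and define
$$z_u^{ij}=\mathbb 1[u\le\tau,\ \pi_u=j]\,(x_u(j)-x_u(i)).$$
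Call a key *good* if it samples all these sequences and all the differences $x(j)-x(i)$. The sequences depend only on the rewards and the codebook. By Lemma 2, all but $O(\Lambda^{13})$ keys are good. Fix a good key $s$ and work on the event of Lemma 3.

**Earnings of the duels.** Copy $\mathcal B_{ij}$ is called with probability $a_u^{ij}=\frac12p_u(i)(\theta+\xi_u^{s,\{i,j\}})$. Let $\nu_u^{ij}$ be its attack distribution, and put
$$E_t=\sum_{i\ne j}\sum_{u\le t}a_u^{ij}\big(\langle\nu_u^{ij},x_u\rangle-x_u(i)\big).$$
By (1) and Lemma 4,
$$\mathrm{Reg}_t=\sum_{u\le t}\langle p_u+q_u-Q_up_u,\Delta_u-\Delta_{u-1}\rangle-E_t\le C\gamma U_t-E_t.\tag{12}$$

For each copy, average the supermartingales of Lemma 1 with the initial weights. By Ville's inequality, these averages stay below $T$ at all times with probability $1-O(1/T)$. Assume this event too. Since weights are at most one, every expert then satisfies
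$$\varrho_t(\pi,\tau)\le\eta^{-1}\big(2\ln(1/w_1(\pi,\tau))+\Lambda\big)+C\eta T\le C(|\pi|+1)\gamma\lambda.$$

Fix $t$, a checkpoint $\tau\le t$ as above, and its policy $\pi$. Let
$$L=\sum_{u\le\tau}x_u(\pi_u)-X_\tau^*=W_\tau+\lambda|\pi|.$$
Compare every copy with the expert $(\pi,\tau)$. Since $\lambda|\pi|\le L$,
$$E_t\ge\frac12\sum_{i\ne j}\sum_{u\le\tau}p_u(i)\big(\theta+\xi_u^{s,\{i,j\}}\big)z_u^{ij}-C\gamma(L+\lambda).\tag{13}$$
For the terms containing $\theta$, Lemma 4 at time $\tau$ gives
$$\sum_{i\ne j}\sum_{u\le\tau}p_u(i)z_u^{ij}=L+\sum_{u\le\tau}\langle p_u,\Delta_u-\Delta_{u-1}\rangle\ge L-C\gamma U_t.$$

**Sampling error.** Appending a rule $(A,j,i)$ to $\pi$ cannot improve its penalized reward. Thus $z^{ij}(A)\ge-\lambda$ for every basic set $A$.

For $u\le\tau$, let $L_u(i)=\sum_jz^{ij}([1,u])=\sum_{v\le u}x_v(\pi_v)-X_u(i)$. If $j^*$ is a best channel at time $\tau$, then
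$$L_u(i)\le\Delta_u(i)+L_u(j^*)\le\Delta_u(i)+L+K\lambda,$$
where the last step uses the basic set $(u,\tau]$. Moreover, $z^{ij}([1,u])\le L_u(i)+K\lambda$. So (4) gives
$$\|z^{ij}\|_u\le\Delta_u(i)+L+C\lambda.$$

Split $[1,\tau]$ into its phases, and apply (7) at both ends of each phase. By (8) and (10), $\Delta_{t_{k+1}}(i)\le C(h_k+d_k(i)+U_t)$. By (9) and Lemma 4, the terms of (13) containing $\xi$ therefore sum, in absolute value, to at most
$$C\epsilon\sum_k\sum_ip^k(i)\big(h_k+d_k(i)+U_t+L\big)\le C\epsilon\big(H+n(U_t+L)\big)\le C\gamma(U_t+L).$$

**Conclusion.** For large $T$, (13) now gives $E_t\ge\theta L/4-C\gamma U_t$. Since $L\ge(V_t-1)/2$, inequality (12) becomes
$$\mathrm{Reg}_t\le C\gamma(V_t+\Lambda^4\lambda)-\frac\theta8(V_t-1)\le C\Lambda^3\lambda=C\Lambda^{10}\sqrt T.\qquad∎$$

**Corollary 1.** *If $\mathcal G$ contains a duel graph for every pair, then $R_{\mathcal G}(T,N)=\tilde O(\sqrt T+T/N)$.*

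*Proof of Corollary 1.* Use $\min\{N,T\}$ keys. Bound the regret by $T$ for the exceptional keys and on the failure event. ∎

### C. Extension to Observable Duel Graphs

If the graphs $G_e$ are observable, the attacker can estimate its own regret and detect when its key is failing.

**Theorem 4.** *If $\mathcal G$ contains an observable duel graph for every pair, then*
$$R_{\mathcal G}(T,N)=O\big(\Lambda^{14}(\sqrt T+(T/N)^{2/3})\big).$$

*Proof of Theorem 4.* By using fewer keys, we may assume $N\le T^{1/4}$. Put
$$\alpha=T^{-1/3}N^{-2/3},\qquad\Gamma=\Lambda\sqrt{T/\alpha}=\Lambda T^{2/3}N^{1/3}.$$
In DOLA, transfer probability $\alpha$ from the plain move to an *audit*. An audit draws a uniform channel $j$ and attacks a channel that reveals $j$ in the current graph. Let $\tilde x_t(j)=(K/\alpha)x_t(j)\mathbb 1[j\text{ is audited in slot }t]$, and
$$\tilde R_t=\max_j\sum_{u\le t}\big(\tilde x_u(j)-\langle P_u,\tilde x_u\rangle\big).$$
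Audits do not affect the state of DOLA, and they change $\mathrm{Reg}_t$ by at most $\alpha T$. For each $j$, the estimation error is a martingale with increments and conditional variances $O(1/\alpha)$. By Freedman's inequality, for every key, with probability $1-O(1/T)$,
$$\max_t|\tilde R_t-\mathrm{Reg}_t|\le C\big(\sqrt{T\Lambda/\alpha}+\Lambda/\alpha\big)\le\Gamma/2.$$

The first time that $\tilde R_t\ge\Gamma$, switch permanently to the following *fallback*. Audit with probability $T^{-1/3}$. Otherwise play fresh exponential weights, with rate $T^{-2/3}$, on the importance-weighted audited losses $1-x_t(j)$. The loss estimates are nonnegative and unbiased, with second moments at most $KT^{1/3}$. By the usual second-order bound for exponential weights [2], [18], the expected regret on the remaining slots is at most $T^{2/3}(1+\ln K+K)$.

For a good key, Theorem 3 gives $\max_t\mathrm{Reg}_t\le C\Lambda^{10}\sqrt T+\alpha T<\Gamma/2$, so no switch occurs, except with probability $O(1/T)$. For any key, the regret up to the switch is at most $3\Gamma/2+1$ with probability $1-O(1/T)$. Hence every key has expected regret $O(\Gamma)$. Averaging over the keys gives
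$$O\big(\Lambda^{10}\sqrt T+\alpha T+\Lambda^{13}\Gamma/N\big),$$
which is the stated bound. ∎

**Theorem 5.** *(a) If no member of $\mathcal G$ is strongly observable, then $R_{\mathcal G}(T,N)\ge c(T/N)^{2/3}$.*

*(b) If no member of $\mathcal G$ is observable, then $R_{\mathcal G}(T,N)\ge cT/N$.*

*(c) If some pair has no observable duel graph in $\mathcal G$, then $R_{\mathcal G}(T,N)\ge cT^{2/3}N^{-1/3}$ for $N\le T$.*

*Proof of Theorem 5.* See Appendix B. ∎

### D. Classification of All Families

**Theorem 6.** *For every family $\mathcal G$, the key exponent is given by the first row that applies.*

| Condition | $\beta(\mathcal G)$ |
|---|---|
| Some member is strongly observable | $0$ |
| Every pair has an observable duel graph in $\mathcal G$ | $1/4$ |
| Every pair has a duel graph in $\mathcal G$ | $1/2$ |
| The union of $\mathcal G$ is strongly observable | $1$ |
| None of the above | $\infty$ |

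*When $\beta$ is finite, $\lceil T^\beta\rceil$ schedules give regret $\tilde O(\sqrt T)$.*

*Proof of Theorem 6.* The first row follows from [2, Theorem 1]. The second follows from Theorems 4 and 5(a), and the third from Corollary 1 and Theorem 5(c). The fourth follows from Theorem 1 and from Theorem 2 with $\phi=0$. In the last row, a learner whose fixed graph is the union can simulate any codebook. The regret is therefore $\tilde\Omega(T^{2/3})$ for every $N$, by [2, Theorem 1]. ∎

## V. Performance Evaluation

We now evaluate PUE receivers analytically. The results are worst-case and asymptotic, and we report no simulations.

### A. Impact of the Number of Channels and Observations

**Corollary 2.** *For $K\ge4$ and $1\le m\le K-2$,*
$$R_{\mathcal G_{K,m}}(T,N)=\tilde\Theta\big(\sqrt T+(T/N)^{2/3}\big).$$
*In the remaining cases, $\beta(\mathcal G_{3,1})=\frac12$ and $\beta(\mathcal G_{K,K-1})=0$.*

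*Proof of Corollary 2.* A loopless graph is strongly observable only if it is complete, which means $m=K-1$. It is a duel graph for $\{i,j\}$ exactly when it contains $i\to j$ and $j\to i$.

For $K\ge4$, take these two edges and a directed cycle through the other channels. Add edges until every out-degree is $m$. The result is an observable duel graph, so Theorem 4, Theorem 5(a) and (2) apply.

For $K=3$ and $m=1$, duel graphs exist, but each leaves the third channel without an incoming edge. Apply Theorem 6. ∎

For $K\ge4$, each key bit thus divides the rate by $2^{2/3}$ until it reaches $\sqrt T$. More observations do not change the key exponent until all other channels are observed.

### B. Impact of the Receiver Design

Let $K\ge4$ and $m=1$. A uniform member of any family below makes the observed channel uniform among the unattacked ones. With fresh randomness, all three therefore implement the observation rule of PROLA.

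| Receiver | Minimax regret with $N$ schedules | $\beta$ |
|---|---|---|
| Arbitrary table from attacked to observed channels | $\tilde\Theta(\sqrt T+(T/N)^{2/3})$ | $1/4$ |
| Observe a scheduled channel, or a scheduled backup if that channel is attacked | $\tilde\Theta(\sqrt T+T/N)$ | $1/2$ |
| Observe $I_t+a_t \bmod K$ for a scheduled offset $a_t\ne0$ | $\Theta(\min\{T^{2/3},\sqrt T+T/\sqrt N\})$ | $1$ |

In the second family, every graph is unobservable and is a duel graph for its two scheduled channels. The rate follows from Corollary 1, Theorem 5(b) and (2).

In the third family, every graph is observable and the union is the complete loopless graph. The pair $\{1,2\}$ has no duel graph. Theorem 1 and the fallback of Theorem 4 give the upper bound. Theorem 2 and (2) give the lower bound. For this receiver, the first $\frac23\log_2T$ key bits do not improve the order of the regret at all.

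## VI. Conclusions and Future Work

We determined how many random bits the feedback graphs need for nearly optimal regret, for every family of graphs on a fixed set of channels. For a PUE attacker with at least four channels, we also determined the regret at every codebook size, up to logarithmic factors. The answer depends on whether two channels can be compared within one slot, and on whether the other channels remain observable during that comparison.

Several questions remain. For three channels we know the key exponent, but below it the regret is only located between $T^{2/3}N^{-1/3}$ and $\tilde O(\min\{T^{2/3},T/N\})$. We have not optimized the dependence on $K$. Finally, DOLA uses a very large expert class and has large logarithmic factors, so it is not a practical algorithm. An efficient strategy with an explicit codebook of size $\tilde O(T^{1/4})$ would be of interest.

## Appendix

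In both proofs, the rewards are independent Bernoulli variables once their means are fixed. Only two channels $i,j$ have nonzero means, and one fixed channel has the largest mean in every slot. The *pseudo-regret* of a key is its expected shortfall against that channel. It is a sum of nonnegative terms, and its average over the keys is at most the worst-case expected regret $R$.

We write $n_s$ for the number of attacks outside $\{i,j\}$ under key $s$. The bounds decrease with $N$, so we may assume that there are exactly $N$ keys.

### A. Proof of Theorem 2

Let $\{i,j\}$ be the given pair. Set $\sigma_{s,t}=1$ if $j\notin G_t^s(i)\cup G_t^s(j)$, and $\sigma_{s,t}=-1$ otherwise. Suppose $G_t^s$ is not a duel graph for the pair. Then an attack inside the pair cannot reveal $j$ if $\sigma_{s,t}=1$, and cannot reveal $i$ if $\sigma_{s,t}=-1$.

Let
$$\delta=\tfrac1{40}\min\{T^{-1/3},N^{-1/2},(\phi T)^{-1/2}\},\qquad\psi(y)=\tfrac12+\max\{-\tfrac14,\min\{\tfrac14,y\}\}.$$
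Draw independent uniform signs $g_0,g_1,\dots,g_N$, and put $y_t=\delta\sum_{s=1}^Ng_s\sigma_{s,t}$. Channel $i$ has mean $\psi(y_t+\delta g_0)$, and channel $j$ has mean $\psi(y_t-\delta g_0)$. Thus $g_0$ determines the best channel.

At least half of the keys have at most $2\phi T$ duel graphs for the pair. Fix such a key $s$, and condition on all signs except $g_0$ and $g_s$. Put $v_t=y_t-\delta g_s\sigma_{s,t}$. Let $\mathbf P^\pm$ be the laws of the interaction under key $s$ when $(g_0,g_s)=(\pm1,\mp1)$. Each case has probability $\frac14$.

In these two cases, the means of $i$ and $j$ are
$$\psi\big(v_t+\delta g_0(1-\sigma_{s,t})\big)\quad\text{and}\quad\psi\big(v_t-\delta g_0(1+\sigma_{s,t})\big).$$
So in a non-duel slot, an attack inside the pair gives the same feedback law under $\mathbf P^+$ and $\mathbf P^-$. In any slot, at most one mean differs between the two cases. It differs by at most $4\delta$ and lies in $[\frac14,\frac34]$. The chain rule gives
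$$\mathrm{KL}(\mathbf P^+\|\mathbf P^-)\le100\delta^2(\mathbf E^+n_s+2\phi T).$$

If $\mathbf E^+n_s\ge4\delta T$, the pseudo-regret under $\mathbf P^+$ is at least $\delta T$. Otherwise the divergence is at most $\frac14$, and Pinsker's inequality gives
$$\mathbf P^+(I_t\ne i)+\mathbf P^-(I_t\ne j)\ge\tfrac12\quad\text{for all }t.$$
When $|v_t|\le\frac18$, either error costs at least $2\delta$. In both situations, the two pseudo-regrets sum to at least $\delta\,|\{t:|v_t|\le\frac18\}|$.

By Chebyshev's inequality, $\Pr(|v_t|>\frac18)\le64\delta^2N\le\frac12$. Key $s$ therefore has expected pseudo-regret at least $\delta T/8$. Hence $R\ge\delta T/16$. ∎

### B. Proof of Theorem 5

**(a)** We adapt the two-point argument of [2] so that it targets a single key. Every graph in $\mathcal G$ has distinct channels $i,j$ with $i\notin G(i)\cup G(j)$. By the pigeonhole principle, there is one ordered pair $(i,j)$ such that at least $N/K^2$ keys each have this property in at least $T/K^2$ slots.

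First give $i$ and $j$ mean $\frac12$ in all slots, and denote this law by $\mathbf P^0$. Then $\sum_s\mathbf E^0n_s\le2NR$. So one of the keys above has $\mathbf E^0n_s\le2K^2R$. Fix this key, and let $J=\{t:i\notin G_t^s(i)\cup G_t^s(j)\}$.

Define $\mathbf P^\pm$ by changing the mean of $i$ on $J$ to $\frac12\pm\delta$, where $\delta=1/(8K\sqrt{R+1})$. Under key $s$, only attacks outside the pair can reveal a changed reward. For the interaction under this key,
$$\mathrm{KL}(\mathbf P^0\|\mathbf P^\pm)\le4\delta^2\,\mathbf E^0n_s\le\tfrac18.$$
By Pinsker's inequality and the triangle inequality, $\mathbf P^+$ and $\mathbf P^-$ are within total variation $\frac12$. Hence $\mathbf P^+(I_t\ne i)+\mathbf P^-(I_t=i)\ge\frac12$ for each $t\in J$, and either error costs at least $\delta$.

All other keys have nonnegative pseudo-regret. Therefore $2R\ge\delta|J|/(2N)$, that is, $R\sqrt{R+1}\ge cT/N$. Since $R\ge c$ by (2), this proves (a).

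**(b)** Suppose that at least a fraction $\phi$ of the graphs in the codebook are unobservable. Then, for some key $s$ and channel $i$, the channel has no incoming edge on a set $J$ of at least $\phi T/K$ slots. Choose any $j\ne i$, and define $\mathbf P^\pm$ as in (a) with $\delta=\frac12$. Under key $s$, the two interactions have the same law. Hence
$$R\ge\frac{\phi T}{4KN}.\tag{14}$$
Taking $\phi=1$ proves (b).

**(c)** Let $\phi$ be the fraction of graphs in the codebook that are duel graphs for the given pair. All of them are unobservable, so both (14) and Theorem 2 apply.

If the minimum in Theorem 2 is $T^{2/3}$ or $T/\sqrt N$, the claim follows from $N\le T$. Otherwise,
$$R^3\ge c\,\frac{\phi T}N\cdot\frac T\phi=c\,\frac{T^2}N.\qquad∎$$

## References

[1] M. Dabaghchian, A. Alipour-Fanid, K. Zeng, Q. Wang, P. Auer. Online learning with randomized feedback graphs for optimal PUE attacks in cognitive radio networks. arXiv:1709.10128, 2017.

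[2] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.

[3] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.

[4] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[5] E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. NeurIPS, 2022.

[6] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[7] I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.

[8] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. arXiv:1511.05886, 2015.

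[9] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. Information Processing Letters, 1995.

[10] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM Journal on Discrete Mathematics, 2000.

[11] Z. Xun, D. Zuckerman. Near-optimal averaging samplers and matrix samplers. CCC, 2025.

[12] P. Hubáček, M. Naor, J. Ullman. When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[14] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[15] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[16] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

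[17] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[18] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory, 2005.

[19] S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.

[20] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
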